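\documentclass[a4paper]{article}
\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}
\newcommand{\mini}{\mathop{\mbox{minimize}}}
\newcommand{\subj}{\mathop{\mbox{subject to}}}
\newcommand{\dist}{{\rm dist}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Stabilized sequential quadratic programming under the two-norm discrepancy: optimal local convergence rates and superreflexivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For many optimization problems in Banach spaces, the second-order sufficient condition holds only in a norm weaker than the one in which the data are differentiable. We combine the stabilized sequential quadratic programming (SQP) method with a smoothing step and prove its local convergence in this situation, without assuming any stability of the subproblems in the strong norm. The convergence is superlinear in all reflexive spaces and in the usual separable function spaces. In a $q$-uniformly convex space, $k$ iterations reduce the weak-norm error by the factor $(Ck^{-1/q})^{k}$, and for more regular solutions the order is $1+\theta$, where $\theta$ is an interpolation exponent. No deterministic second-order method can improve these two rates in general. Moreover, a Banach space admits a method whose superlinear rate is uniform over such problems if and only if the space is superreflexive.
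\end{abstract}

\section{Introduction} \label{sec:intro}
The subject of this paper is the problem
\begin{align} \label{problem}
\mini_{x \in X} ~~ f(x) \qquad \subj ~~ G(x) \in K.
\end{align}
Here $X$ is a real Banach space, $K$ is a nonempty closed convex subset of a real Hilbert space $Y$, and the mappings $f$ and $G$, with values in $\mathbb{R}$ and $Y$, are of class $C^{2}$ near the solution of interest. Typical instances come from optimal control, obstacle problems, and shape optimization.

Sequential quadratic programming (SQP) is the standard extension of Newton's method to~\eqref{problem}. Its stabilized version, due to Wright~\cite{Wr98}, has subproblems that are always feasible, and its local theory in finite dimensions is well developed~\cite{FeSo10,Ha99,HaSa26,WuWaHu26}. Yamakawa~\cite{Ya25} formulated the stabilized method for~\eqref{problem} and proved quadratic convergence under the strict Robinson constraint qualification (SRCQ) and a second-order sufficient condition (SOSC). Although that theorem is stated for an arbitrary Banach space, its hypotheses force $X$ to be isomorphic to a Hilbert space (Proposition~\ref{prop:hilbert}). In applications, the data are typically differentiable in a space such as $L^{\infty}$, $C^{1}$, or $C^{1,\alpha}$, whereas the Hessian is coercive only in $L^{2}$, $H^{1}$, or $H^{1/2}$. This is the \emph{two-norm discrepancy}~\cite{Io79,Ma81}.

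Existing analyses of SQP methods overcome the discrepancy by exploiting the structure of the problem. Alt and Malanowski~\cite{AlMa93} and Tr\"oltzsch~\cite{Tr99} proved that the subproblems of certain control problems are stable in the strong norm. Casas and Mateos~\cite{CaMa25} obtained such stability for an abstract class with box constraints and a Tikhonov term, by a bootstrap argument based on the pointwise projection formula. For state-constrained ordinary differential equations, one uses the additional regularity of the solutions of the subproblems~\cite{AlMa95}. Another possibility is to impose conditions that restore smoothness in the weak norm; see~\cite{FeZh26} for a recent discussion. Without such structure, the SQP step need not even belong to $X$, as an example in Section~\ref{sec:method} shows.

This study determines what can be achieved from the two-norm optimality conditions and the corresponding Lipschitz continuity of the derivatives alone. We solve the stabilized subproblem in the weak space and return to the strong space by a smoothing step. Let $e_{k}$ be the primal-dual error in the weak norm, let $V$ be the strong primal-dual space, and let $r$ be the initial error in the norm used for smoothing. For small $r$ and a suitable choice of that norm, we prove the following.
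\begin{itemize}
\item The method converges linearly in every Banach space. It converges strongly, with $e_{k+1}/e_{k} \to 0$, if $V$ is reflexive, or if $V$ is separable and its norm is lower semicontinuous with respect to the weak norm. In $\ell_{\infty}$, no method converges superlinearly on all problems.
\item If $V$ is $q$-uniformly convex, then
\begin{align*}
\sum_{k=0}^{\infty} \left( \frac{e_{k+1}}{e_{k}} \right)^{q} \leq (Cr)^{q}, \qquad e_{k} \leq \left( \frac{Cr}{k^{1/q}} \right)^{k} e_{0}.
\end{align*}
This rate is optimal. For instance, for the pair $W^{s,p} \subset L^{2}$ with $s \in \mathbb{N}$ and $2 \leq p < \infty$, the best possible worst-case number of iterations for relative accuracy $\varepsilon$ is $(p+o(1)) \log(1/\varepsilon) / \log\log(1/\varepsilon)$.
\item A superlinear rate that is uniform over all two-norm problems on $X$ with fixed constants is attainable \emph{if and only if $X$ is superreflexive}.
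\item If the solution has additional regularity, expressed by an interpolation exponent $\theta \in (0,1]$, then $e_{k+1} \leq Ce_{k}^{1+\theta}$. This order is optimal for each $\theta < 1$. The setting of~\cite{Ya25} corresponds to $\theta = 1$.
\end{itemize}
The negative statements concern all deterministic methods that evaluate the data and their first two derivatives at one point per iteration. To our knowledge, neither the superlinear convergence under these hypotheses nor its dependence on the geometry of the space was known.

Several of our tools have a history. Alternating Newton steps with smoothing is the idea of the Nash--Moser method~\cite{Mo66}. That method relies on estimates for the linearized problem in higher norms, which are generally unavailable under inequality constraints and are not used here. Our smoothing step is an instance of the residual method of regularization theory, and its parameter rule is related to the discrepancy principles of Newton-type methods for ill-posed equations~\cite{Han97,KaKlPr19,MaPaRi23}. Projecting a fixed initial point onto shrinking convex sets goes back to Haugazeau; see~\cite{BaCo11}. The use of Ekeland's principle for a localized subproblem is taken from~\cite{Ya25}, and our error bound is a two-norm version of that of Kanzow and Steck~\cite{KaSt18}. The lower bounds use a resisting oracle, as in~\cite{ArShSh19,NeYu83}. For first-order online methods, a connection between optimal rates and uniform convexity was established in~\cite{SrSrTe11}.

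Section~\ref{sec:pre} collects notation and optimality conditions, and Section~\ref{sec:method} describes the method. Its convergence is analyzed in Section~\ref{sec:local}. Section~\ref{sec:lower} contains the lower bounds and the characterization of superreflexivity, and Section~\ref{sec:appl} treats obstacle and shape optimization problems.

\section{Preliminaries} \label{sec:pre}
\subsection{Notation and facts on Banach spaces}
The closed ball of a normed space $E$ with center $a$ and radius $r$ is $B_{E}(a,r)$, and $B_{E} \coloneqq B_{E}(0,1)$. We write $P_{K}$, ${\cal T}_{K}$, and ${\cal N}_{K}$ for the projection onto $K$ and its tangent and normal cones. A feasible point of a minimization problem is \emph{$\varepsilon$-optimal} if its value exceeds the infimum by at most $\varepsilon$. An \emph{embedding} is a continuous linear injection.

We suppose that $X$ is densely embedded in a Hilbert space $H$, and that the multipliers are sought in a Banach space $\Lambda$ embedded in $Y$. For affine $G$ one can take $\Lambda = Y$, whereas nonlinear pointwise constraints in $Y = L^{2}$ call for $\Lambda \subset L^{\infty}$. The \emph{strong} and \emph{weak} primal-dual spaces are
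\begin{align*}
V \coloneqq X \times \Lambda, \qquad W \coloneqq H \times Y,
\end{align*}
both with the sum norm. The symbol $|\cdot|$ stands for the norms of $H$, $Y$, and $W$, and of operators between them. The inner products of $H$ and $Y$ are written $(\cdot,\cdot)$, and these two spaces are identified with their duals. The norms are scaled so that $|v| \leq \Vert v \Vert_{V}$.

A norm is \emph{$q$-uniformly convex} with constant $\gamma > 0$, where $2 \leq q < \infty$, if
\begin{align} \label{eq:uc}
\left\Vert \frac{a+b}{2} \right\Vert^{q} + \gamma \Vert a-b \Vert^{q} \leq \frac{\Vert a \Vert^{q} + \Vert b \Vert^{q}}{2} \quad \mbox{for all } a, b.
\end{align}
The norms of $L^{p}$ and $W^{s,p}$, $1 < p < \infty$, have this property with $q = \max\{2,p\}$. A Banach space is \emph{superreflexive} if all Banach spaces finitely representable in it are reflexive. We use three classical results.
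\begin{description}
\item[{\rm (F1)}] A Banach space is superreflexive if and only if it has an equivalent $q$-uniformly convex norm for some $q$~\cite{Pi75,Pi16}.
\item[{\rm (F2)}] If $X$ is not superreflexive, then for each $N$ there are $z_{1}, \ldots, z_{N} \in B_{X}$ and $g_{1}, \ldots, g_{N} \in 2B_{X^{\ast}}$ with $g_{i}(z_{l}) = 1$ for $i \leq l$ and $g_{i}(z_{l}) = 0$ for $i > l$~\cite{Ja72,Pi16}.
\item[{\rm (F3)}] Every reflexive space has an equivalent locally uniformly convex norm~\cite{Tro71}. For such a norm, weak convergence together with convergence of the norms implies strong convergence.
\end{description}

\subsection{Optimality conditions in two norms}
For $v = (x,\lambda)$, let $L(v) \coloneqq f(x) + (\lambda, G(x))$. We fix a Karush--Kuhn--Tucker (KKT) point $\bar{v} = (\bar{x},\bar{\lambda}) \in V$, so that $L_{x}(\bar{v}) = 0$ and $\bar{\lambda} \in {\cal N}_{K}(G(\bar{x}))$, and abbreviate
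\begin{align*}
\bar{y} \coloneqq G(\bar{x}), \quad A \coloneqq G'(\bar{x}), \quad Q \coloneqq L_{xx}(\bar{v}), \quad K_{0} \coloneqq \{ y \in K; \, (\bar{\lambda}, y-\bar{y}) = 0 \}.
\end{align*}

\begin{definition}
Let $E$ be either $X$ or $H$, and suppose that $f'(\bar{x})$, $A$, and the bilinear form $Q$ extend continuously to $E$. The \emph{SRCQ holds in $E$} if $0 \in {\rm int}(\bar{y} + AE - K_{0})$. The \emph{SOSC holds in $E$} if there are $c, \eta > 0$ such that $\langle Qd,d \rangle \geq c \Vert d \Vert_{E}^{2}$ for all $d \in E$ with $\langle f'(\bar{x}), d \rangle \leq \eta \Vert d \Vert_{E}$ and $Ad \in {\cal T}_{K}(\bar{y})$.
\end{definition}

For $E = X$, these are the conditions of~\cite{Ya25}. By the generalized open mapping theorem~\cite[Theorem~2.70]{BoSh00}, the SRCQ provides $\kappa > 0$ with
\begin{align} \label{eq:open}
\kappa B_{Y} \subset \bar{y} + AB_{E} - K_{0}.
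\end{align}

\begin{lemma} \label{lem:growth}
Let the SRCQ and the SOSC hold in $E$. For $e \in E$ and $y \in K$, put $b \coloneqq \bar{y} + Ae - y$ and $g \coloneqq (\bar{\lambda}, \bar{y}-y) \geq 0$. There is $C_{1} > 0$, independent of $e$ and $y$, such that
\begin{align*}
\frac{c}{2} \Vert e \Vert_{E}^{2} \leq \langle Qe,e \rangle + C_{1}(g^{2} + |b|^{2}).
\end{align*}
\end{lemma}

\begin{proof}
By~\eqref{eq:open}, there are $h \in B_{E}$ and $y_{0} \in K_{0}$ with $-\kappa b = |b|(\bar{y} + Ah - y_{0})$. The vector $e' \coloneqq e + \kappa^{-1}|b|h$ satisfies
\begin{align*}
Ae' = (y-\bar{y}) + \kappa^{-1}|b|(y_{0}-\bar{y}) \in {\cal T}_{K}(\bar{y}), \qquad \langle f'(\bar{x}), e' \rangle = -(\bar{\lambda}, Ae') = g.
\end{align*}
Hence either the SOSC applies to $e'$, or $\Vert e' \Vert_{E} < g/\eta$. In both cases, $c \Vert e' \Vert_{E}^{2} \leq \langle Qe',e' \rangle + (c + \Vert Q \Vert) \eta^{-2} g^{2}$. Since $\Vert e'-e \Vert_{E} \leq |b|/\kappa$, Young's inequality gives the assertion.
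\end{proof}

The lemma explains why the choice $E = X$ is restrictive.

\begin{proposition} \label{prop:hilbert}
If the SRCQ and the SOSC hold in $X$, then $X$ is isomorphic to a Hilbert space.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:growth} with $y = \bar{y}$ shows that the bounded symmetric bilinear form $\langle Qe,e' \rangle + C_{1}(Ae,Ae')$ is coercive on $X$.
\end{proof}

\section{Stabilized SQP method with smoothing} \label{sec:method}
From now on, we suppose that $f'(x)$, $G'(x)$, and the bilinear form $L_{xx}(v)$ extend continuously to $H$ for all $v$ in a neighborhood of $\bar{v}$ in $V$. Thus $f'(x)$ and $L_{x}(v)$ are elements of $H$, and $L_{xx}(v)$ is a self-adjoint operator on $H$. The KKT residual is measured in the weak norm:
\begin{align*}
\sigma(v) \coloneqq |L_{x}(v)| + |G(x) - P_{K}(G(x)+\lambda)|.
\end{align*}
For $\sigma = \sigma(v) > 0$, we pose the stabilized subproblem in the weak space:
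\begin{align*}
\mbox{P$(v)$} \qquad \mini_{(d,\mu) \in W} ~~ (f'(x),d) + \frac{1}{2}(L_{xx}(v)d,d) + \frac{\sigma}{2}|\mu|^{2} \qquad \subj ~~ G(x) + G'(x)d - \sigma(\mu-\lambda) \in K.
\end{align*}
For fixed $d$, the best choice of $\mu$ is $\mu_{v}(d) \coloneqq \sigma^{-1}(I-P_{K})(G(x) + G'(x)d + \sigma\lambda)$. The resulting objective function
\begin{align*}
\varphi_{v}(d) \coloneqq (f'(x),d) + \frac{1}{2}(L_{xx}(v)d,d) + \frac{1}{2\sigma} \dist(G(x) + G'(x)d + \sigma\lambda, K)^{2}
\end{align*}
is continuously differentiable on $H$, with $\varphi_{v}'(d) = f'(x) + L_{xx}(v)d + G'(x)^{\ast}\mu_{v}(d)$. We only need an approximate stationary point.

\begin{definition}
A point $\widetilde{v} = (x+d, \mu_{v}(d)) \in W$ is a \emph{trial point} at $v$ if $|d| \leq \sigma(v)^{1/2}$ and $|\varphi_{v}'(d)| \leq \sigma(v)^{2}$.
\end{definition}

The solution of P$(v)$ cannot in general serve as the next iterate, even without constraints. Let $X$ be $H^{1}(0,1)$, $C[0,1]$, or $L^{\infty}(0,1)$, let $H = L^{2}(0,1)$, and let
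\begin{align*}
f(x) = \int_{0}^{1} \sqrt{1+x^{2}} \, d\xi + \left( \int_{0}^{1} x \, d\xi \right)^{2} \int_{0}^{1} \xi^{-1/4} x \, d\xi.
\end{align*}
Then $f'(0) = 0$ and $f''(0) = I$, and assumptions (A1)--(A3) below hold at $0$. At a small constant function $x = \varepsilon \neq 0$, the Newton step satisfies $d = -\varepsilon + O(\varepsilon^{2})$ in $L^{2}$, and the Newton equation shows that $(1+\varepsilon^{2})^{-3/2} d + (\varepsilon^{2} + 2\varepsilon \int d) \xi^{-1/4}$ is constant. The coefficient of $\xi^{-1/4}$ is $-\varepsilon^{2} + O(\varepsilon^{3})$, so $d$ is unbounded.

To return to $V$, we fix a Banach space $Z \subset V$ with $\Vert \cdot \Vert_{V} \leq \Vert \cdot \Vert_{Z}$. The basic choice is $V$ itself with an equivalent norm. A smaller space can be used if the solution is known to be more regular. Given the initial point $v_{0}$, a trial point $\widetilde{v}$, and a radius $\rho > 0$, we consider the convex problem
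\begin{align*}
\mbox{S$(\widetilde{v},\rho)$} \qquad \mini_{z \in v_{0}+Z} ~~ \Vert z-v_{0} \Vert_{Z} \qquad \subj ~~ |z-\widetilde{v}| \leq \rho.
\end{align*}
The radius is reduced until it is smaller than a multiple of the residual times the strong norm of the smoothed step.

\begin{algorithm}[h]
\caption{(Stabilized SQP method with smoothing)} \label{alg}
\begin{algorithmic}[1]
\State Select $v_{0} \in V$ and $M > 0$, and put $k \coloneqq 0$. \Comment{Step~0}
\State Put $\sigma_{k} \coloneqq \sigma(v_{k})$. If $\sigma_{k} = 0$, stop. \Comment{Step~1}
\State Compute a trial point $\widetilde{v}_{k}$ at $v_{k}$, and put $\rho \coloneqq \sigma_{k}/M$. \Comment{Step~2}
\State Compute a $\frac{\rho}{2}$-optimal solution $z$ of S$(\widetilde{v}_{k},\rho)$. If $\rho \geq M\sigma_{k} \Vert z-v_{k} \Vert_{V}$, halve $\rho$ and repeat this step. \Comment{Step~3}
\State Put $v_{k+1} \coloneqq z$ and $\rho_{k} \coloneqq \rho$, increase $k$ by one, and go to Step~1. \Comment{Step~4}
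\end{algorithmic}
\end{algorithm}

Each iteration evaluates the derivatives once and treats one subproblem P$(v_{k})$. Step~3 involves only the norms, and not $f$, $G$, or $K$.

\section{Local convergence analysis} \label{sec:local}
The following conditions are assumed in all statements of this section that concern problem~\eqref{problem}:
\begin{description}
\item[{\rm (A1)}] the SRCQ holds in $H$;
\item[{\rm (A2)}] the SOSC holds in $H$;
\item[{\rm (A3)}] there are $r_{0} \in (0,1]$ and $\ell > 0$ such that, for all $v = (x,\lambda)$ and $v' = (x',\lambda')$ in $B_{V}(\bar{v},r_{0})$,
\begin{align*}
|G'(x) - G'(x')| + |L_{xx}(v) - L_{xx}(v')| \leq \ell \Vert v-v' \Vert_{V}.
\end{align*}
\end{description}
The letter $C$ denotes constants that may change from line to line. These constants, as well as $\tau$, $r_{1}$, $r_{2}$, $m$, and $M_{0}$ below, depend only on $c$, $\eta$, $\kappa$, $r_{0}$, $\ell$, and upper bounds for $|A|$, $|Q|$, and $|\bar{\lambda}|$. In particular, they do not depend on the spaces.

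Let $F(v) \coloneqq (L_{x}(v), -G(x)) \in W$, and define the operator $F'(v)$ on $W$ by $F'(v)(d,\mu) \coloneqq (L_{xx}(v)d + G'(x)^{\ast}\mu, -G'(x)d)$. By (A3), $|F'(v) - F'(v')| \leq \ell \Vert v-v' \Vert_{V}$. The increment of $F$ along a segment in $B_{V}(\bar{v},r_{0})$ is the integral of $F'$, as one sees by pairing the first component with elements of the dense subspace $X$. Therefore, all $v, v', v'' \in B_{V}(\bar{v},r_{0})$ satisfy
\begin{align} \label{eq:taylor}
|F(v'') - F(v') - F'(v)(v''-v')| \leq \ell \max\{ \Vert v'-v \Vert_{V}, \Vert v''-v \Vert_{V} \} \, |v''-v'|.
\end{align}
We fix $\tau \in (0,\kappa/2]$ with $C_{1}|\bar{\lambda}|\tau \leq 1$. If $|y-\bar{y}| \leq \tau$, then $C_{1}g^{2} \leq g$ in Lemma~\ref{lem:growth}, and hence
\begin{align} \label{eq:growth}
\frac{c}{2}|e|^{2} \leq (Qe,e) + g + C_{1}|b|^{2}.
\end{align}
We first derive error bounds for the linearized and the original KKT systems.

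\begin{lemma} \label{lem:linear}
Let $u = (\bar{x}+e, \mu) \in W$ and $y \in K$ satisfy $|y-\bar{y}| \leq \tau$ and $\mu \in {\cal N}_{K}(y)$. Then
\begin{align*}
|u-\bar{v}| \leq C |F(\bar{v}) + F'(\bar{v})(u-\bar{v}) + (0,y)|.
\end{align*}
\end{lemma}

\begin{proof}
Put $\zeta \coloneqq \mu-\bar{\lambda}$ and $a \coloneqq Qe + A^{\ast}\zeta$, and let $b$ and $g$ be as in Lemma~\ref{lem:growth}. The vector on the right-hand side has the components $a$ and $-b$. By~\eqref{eq:open}, $\kappa\zeta = |\zeta|(y_{0} - \bar{y} - Ah)$ for some $h \in B_{H}$ and $y_{0} \in K_{0}$. Since $(\zeta, y_{0}-y) = (\mu, y_{0}-y) - g \leq 0$, we get
\begin{align*}
\kappa|\zeta| \leq (\zeta, y-\bar{y}) - (A^{\ast}\zeta, h) \leq \tau|\zeta| + |a-Qe|.
\end{align*}
Thus $|\zeta| \leq C(|a|+|e|)$. Moreover, $(\zeta, y-\bar{y}) \geq g$, so that
\begin{align*}
(a,e) = (Qe,e) + (\zeta, y-\bar{y}+b) \geq (Qe,e) + g - |\zeta||b|.
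\end{align*}
Now~\eqref{eq:growth} yields $\frac{c}{2}|e|^{2} \leq |a||e| + C(|a|+|e|)|b| + C_{1}|b|^{2}$. Hence $|e|$, and then $|\zeta|$, is at most $C(|a|+|b|)$.
\end{proof}

\begin{proposition} \label{prop:eb}
There is $r_{1} \in (0,r_{0}]$ such that $\sigma(v) \leq C|v-\bar{v}|$ and $|v-\bar{v}| \leq C\sigma(v)$ for all $v \in B_{V}(\bar{v},r_{1})$.
\end{proposition}

\begin{proof}
Let $y \coloneqq P_{K}(G(x)+\lambda)$, so that $\sigma(v) = |F(v) + (0,y)|$. By~\eqref{eq:taylor} and $\bar{y} = P_{K}(\bar{y}+\bar{\lambda})$, both $|F(v)-F(\bar{v})|$ and $|y-\bar{y}|$ are at most $C|v-\bar{v}|$. Since $F(\bar{v}) + (0,\bar{y}) = 0$, the first inequality follows, and $|y-\bar{y}| \leq \tau$ if $r_{1}$ is small. The point $u \coloneqq (x, \lambda + G(x) - y)$ has its second component in ${\cal N}_{K}(y)$ and satisfies $|u-v| \leq \sigma(v)$. Lemma~\ref{lem:linear} and~\eqref{eq:taylor} give $|v-\bar{v}| \leq C(\sigma(v) + r_{1}|v-\bar{v}|)$, and the last term is absorbed for small $r_{1}$.
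\end{proof}

The next theorem provides trial points and estimates their error. The usual estimate corresponds to $z = \bar{v}$ in~\eqref{eq:key}. We will instead take for $z$ the smoothed point, which replaces the unknown strong error by the length of a step.

\begin{theorem} \label{thm:trial}
There is $r_{2} \in (0,r_{1}]$ with the following property. If $0 < r \leq r_{2}$ and $v \in B_{V}(\bar{v},r) \setminus \{\bar{v}\}$, then a trial point at $v$ exists, and every trial point $\widetilde{v}$ at $v$ satisfies
\begin{align} \label{eq:key}
|\widetilde{v}-\bar{v}| \leq C \left( \sigma(v) \Vert z-v \Vert_{V} + r|z-\bar{v}| \right) \quad \mbox{for all } z \in B_{V}(\bar{v},r).
\end{align}
\end{theorem}

\begin{proof}
Write $\sigma \coloneqq \sigma(v)$. By Proposition~\ref{prop:eb}, $0 < \sigma \leq Cr$ and $|v-\bar{v}| \leq C\sigma$. We decrease $r_{2}$ finitely many times below.

We begin with existence. The vector $\bar{d} \coloneqq \bar{x}-x$ satisfies $|\bar{d}| \leq C\sigma \leq \frac{1}{4}\sqrt{\sigma}$. By Ekeland's variational principle, there is $d \in \sqrt{\sigma}B_{H}$ that minimizes $\varphi_{v} + \sigma^{2}|\cdot - \, d|$ on this ball and satisfies $\varphi_{v}(d) \leq \varphi_{v}(\bar{d})$. If $|d| < \sqrt{\sigma}$, then $|\varphi_{v}'(d)| \leq \sigma^{2}$. It therefore suffices to prove this strict inequality.

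Put $a_{v} \coloneqq L_{x}(v) + L_{xx}(v)\bar{d}$ and $b_{v} \coloneqq G(x) + G'(x)\bar{d} - \bar{y}$. Then $|a_{v}| \leq C\sigma$, and $|b_{v}| \leq Cr\sigma$ by~\eqref{eq:taylor}. Expanding the squared distance shows that, up to a constant independent of $e$, the value $\varphi_{v}(\bar{d}+e)$ is the minimum over $y \in K$ of
\begin{align*}
\Phi(e,y) \coloneqq (a_{v},e) + \frac{1}{2}(L_{xx}(v)e,e) + (\lambda, \bar{y}-y) + \frac{|s|^{2}}{2\sigma}, \qquad s \coloneqq b_{v} + G'(x)e + \bar{y} - y.
\end{align*}
Take $e \coloneqq d-\bar{d}$ and the minimizing $y$, and let $b$ and $g$ be as in Lemma~\ref{lem:growth}. We have $\Phi(e,y) \leq \Phi(0,\bar{y}) \leq Cr^{2}\sigma$. Since $|e| \leq 2\sqrt{\sigma}$ and $|y-\bar{y}| \leq |s| + C\sqrt{\sigma}$, we also have
\begin{align*}
(a_{v},e) \geq -C\sigma^{3/2}, \quad (L_{xx}(v)e,e) \geq (Qe,e) - Cr\sigma, \quad (\lambda, \bar{y}-y) \geq g - C\sigma|s| - C\sigma^{3/2}.
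\end{align*}
Young's inequality and $\sigma \leq Cr$ now lead to
\begin{align} \label{eq:value}
\frac{1}{2}(Qe,e) + g + \frac{|s|^{2}}{4\sigma} \leq C\sqrt{r}\,\sigma.
\end{align}
As $|(Qe,e)| \leq C\sigma$ and $g \geq 0$, it follows that $|s| \leq C\sigma$. Consequently, $|y-\bar{y}| \leq C\sqrt{\sigma} \leq \tau$, and $b = s - b_{v} + (A-G'(x))e$ satisfies $|b|^{2} \leq Cr\sigma$. By~\eqref{eq:growth} and~\eqref{eq:value}, $|e|^{2} \leq C\sqrt{r}\,\sigma \leq \sigma/16$. Thus $|d| \leq \frac{1}{2}\sqrt{\sigma}$.

Next, let $\widetilde{v} = (x+d,\mu)$ be any trial point, and put $y \coloneqq P_{K}(G(x) + G'(x)d + \sigma\lambda)$. Then $\mu \in {\cal N}_{K}(y)$ and $|y-\bar{y}| \leq C\sqrt{\sigma} \leq \tau$. With $R \coloneqq F(\bar{v}) - F(v) - F'(v)(\bar{v}-v)$, we have
\begin{align*}
F(\bar{v}) + F'(\bar{v})(\widetilde{v}-\bar{v}) + (0,y) = R + (F'(\bar{v})-F'(v))(\widetilde{v}-\bar{v}) + \big( \varphi_{v}'(d), \, \sigma(\lambda-\mu) \big).
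\end{align*}
Since $|\lambda-\mu| \leq C\sigma + |\widetilde{v}-\bar{v}|$, Lemma~\ref{lem:linear} gives $|\widetilde{v}-\bar{v}| \leq C(|R| + \sigma^{2} + r|\widetilde{v}-\bar{v}|)$, and so $|\widetilde{v}-\bar{v}| \leq C(|R| + \sigma^{2})$. We split $R$ at $z$:
\begin{align*}
R = [F(z) - F(v) - F'(v)(z-v)] + [F(\bar{v}) - F(z) - F'(v)(\bar{v}-z)].
\end{align*}
By~\eqref{eq:taylor} and $|z-v| \leq C\sigma + |z-\bar{v}|$,
\begin{align*}
|R| \leq \ell \Vert z-v \Vert_{V} |z-v| + 2\ell r |z-\bar{v}| \leq C\sigma \Vert z-v \Vert_{V} + 4\ell r|z-\bar{v}|.
\end{align*}
Finally, $\sigma^{2} \leq C\sigma|v-\bar{v}| \leq C\sigma \Vert z-v \Vert_{V} + Cr|z-\bar{v}|$. This proves~\eqref{eq:key}.
\end{proof}

We turn to Algorithm~\ref{alg} and write $e_{k} \coloneqq |v_{k}-\bar{v}|$. If the algorithm stops in $B_{V}(\bar{v},r_{1})$, then it stops at $\bar{v}$ by Proposition~\ref{prop:eb}. In that case we continue the sequence by $\bar{v}$ and read $0/0$ as $0$. The following theorem holds in arbitrary Banach spaces.

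\begin{theorem} \label{thm:basic}
There is $M_{0} \geq 1$ such that, if $M \geq M_{0}$, $\bar{v}-v_{0} \in Z$, and $r \coloneqq \Vert \bar{v}-v_{0} \Vert_{Z} \leq M^{-2}$, then Algorithm~\ref{alg} is well defined, and every generated sequence satisfies, for all $k \geq 0$,
\begin{gather}
e_{k+1} \leq \min \left\{ \tfrac{1}{4}, \, M^{2} \Vert v_{k+1}-v_{k} \Vert_{V} \right\} e_{k}, \label{eq:ratio}
\\
\Vert v_{k}-v_{0} \Vert_{Z} \leq r, \label{eq:ball}
\\
\left\Vert \tfrac{1}{2}(v_{k}+v_{k+1}) - v_{0} \right\Vert_{Z} \geq \Vert v_{k}-v_{0} \Vert_{Z} - 4^{-k}r. \label{eq:mid}
\end{gather}
In particular, $e_{k} \leq (2M^{2}r)^{k}e_{0}$.
\end{theorem}

\begin{proof}
Let $m \geq 1$ bound the constants in Proposition~\ref{prop:eb} and in~\eqref{eq:key}. Choose $M_{0} \geq 16m$ with $2M_{0}^{-2} \leq r_{2}$. Every $z$ with $\Vert z-v_{0} \Vert_{Z} \leq r$ belongs to $B_{V}(\bar{v},2r)$, and we apply Theorem~\ref{thm:trial} with the radius $2r$.

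Assume inductively that~\eqref{eq:ball} holds for $k$ and that $0 < e_{k} \leq e_{0}$. A trial point $\widetilde{v}_{k}$ exists, and all radii of the $k$th iteration satisfy
\begin{align} \label{eq:rho}
\rho \leq \sigma_{k}/M \leq e_{k}/16.
\end{align}
Call such a radius \emph{safe} if $|\widetilde{v}_{k}-\bar{v}| \leq \rho/2$. The first radius is safe, because~\eqref{eq:key} with $z = \bar{v}$ gives $|\widetilde{v}_{k}-\bar{v}| \leq 2mr\sigma_{k} \leq \sigma_{k}/(2M)$.

Let $\rho$ be safe, and put $t \coloneqq \rho/(2e_{0}) \in (0,1)$. The point $\bar{v} + t(v_{0}-\bar{v})$ is feasible for S$(\widetilde{v}_{k},\rho)$. Its objective value is $(1-t)r \leq r - \rho/2$, since $r \geq e_{0}$. Hence $\frac{\rho}{2}$-optimal solutions exist, and each of them satisfies
\begin{align} \label{eq:z}
\Vert z-v_{0} \Vert_{Z} \leq r, \qquad |z-\bar{v}| \leq \tfrac{3}{2}\rho.
\end{align}
If Step~3 halves the radius, then $\sigma_{k} \Vert z-v_{k} \Vert_{V} \leq \rho/M$, and~\eqref{eq:key} yields
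\begin{align*}
|\widetilde{v}_{k}-\bar{v}| \leq m(\rho/M + 3r\rho) \leq 4m\rho/M \leq \rho/4.
\end{align*}
Thus the new radius is safe as well. By~\eqref{eq:rho} and~\eqref{eq:z}, $\Vert z-v_{k} \Vert_{V} \geq e_{k} - \frac{3}{2}\rho \geq e_{k}/2$, so Step~3 ends after $O(\log(1/e_{k}))$ repetitions. At that point, \eqref{eq:z} gives~\eqref{eq:ball} for $k+1$ and $e_{k+1} \leq \frac{3}{2}\rho_{k}$. Combining the latter with~\eqref{eq:rho} and with $\rho_{k} < Mme_{k} \Vert v_{k+1}-v_{k} \Vert_{V}$ gives~\eqref{eq:ratio}. The induction is complete.

Inequality~\eqref{eq:mid} is trivial if $k = 0$ or $v_{k} = \bar{v}$. Otherwise,
\begin{align*}
|v_{k+1}-\widetilde{v}_{k-1}| \leq \tfrac{1}{4}e_{k} + \tfrac{1}{2}\rho_{k-1} \leq \rho_{k-1}.
\end{align*}
Hence $v_{k+1}$, and by convexity $\frac{1}{2}(v_{k}+v_{k+1})$, is feasible for the problem S$(\widetilde{v}_{k-1},\rho_{k-1})$ that produced $v_{k}$. Since $\rho_{k-1} \leq e_{k-1}/16 \leq 4^{-k}r$, the approximate optimality of $v_{k}$ proves~\eqref{eq:mid}.
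\end{proof}

By~\eqref{eq:ratio}, the convergence is superlinear as soon as the steps tend to zero in $V$. In view of~\eqref{eq:ball} and~\eqref{eq:mid}, this becomes a question about the unit ball of $Z$. We say that $Z$ has \emph{property}~(K) if, for $z_{k}, z \in Z$, the conditions $|z_{k}-z| \to 0$ and $\Vert z_{k} \Vert_{Z} \leq \Vert z \Vert_{Z}$ imply $\Vert z_{k}-z \Vert_{V} \to 0$. The second construction in the next proof follows Davis and Johnson~\cite{DaJo73}.

\begin{lemma} \label{lem:kadec}
Suppose that $V$ is reflexive, or that $V$ is separable and $\Vert \cdot \Vert_{V}$ is lower semicontinuous on $V$ with respect to $|\cdot|$. Then $V$ has an equivalent norm $\Vert \cdot \Vert_{Z} \geq \Vert \cdot \Vert_{V}$ with property~(K).
\end{lemma}

\begin{proof}
In the reflexive case, take a multiple of the norm in (F3). A sequence as in (K) is bounded in $V$, and $z$ is its only weak cluster point. Hence it converges weakly, $\Vert z_{k} \Vert_{Z} \to \Vert z \Vert_{Z}$, and the convergence is strong.

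In the separable case, choose finite-dimensional subspaces $\{0\} = E_{0} \subset E_{1} \subset \cdots$ with dense union, and put $\Vert z \Vert_{Z} \coloneqq \sum_{j \geq 0} 2^{-j} \dist_{V}(z,E_{j})$. Then $\Vert z \Vert_{V} \leq \Vert z \Vert_{Z} \leq 2\Vert z \Vert_{V}$. Let $z_{k}$ and $z$ be as in (K). Nearest points to the $z_{k}$ in $E_{j}$ form a relatively compact set, so lower semicontinuity gives $\liminf_{k} \dist_{V}(z_{k},E_{j}) \geq \dist_{V}(z,E_{j})$ for each $j$. Together with $\Vert z_{k} \Vert_{Z} \leq \Vert z \Vert_{Z}$ and Fatou's lemma, this forces $\dist_{V}(z_{k},E_{j}) \to \dist_{V}(z,E_{j})$ for each $j$. These limits tend to zero as $j \to \infty$, so the bounded sequence $\{z_{k}\}$ is relatively compact in $V$. Its only cluster point is $z$.
\end{proof}

We can now state the main convergence result.

\begin{theorem} \label{thm:main}
Suppose that (A1)--(A3) hold, and let $M$, $v_{0}$, and $r$ be as in Theorem~\ref{thm:basic}. Every sequence generated by Algorithm~\ref{alg} has the following properties.
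\begin{itemize}
\item[(i)] If $Z$ has property~(K), then $\Vert v_{k}-\bar{v} \Vert_{V} \to 0$ and $e_{k+1}/e_{k} \to 0$.
\item[(ii)] If $\Vert \cdot \Vert_{Z}$ is $q$-uniformly convex with constant $\gamma$, then, with $C_{q} \coloneqq (2q/\gamma)^{1/q}M^{2}$,
\begin{align*}
\sum_{k=0}^{\infty} \left( \frac{e_{k+1}}{e_{k}} \right)^{q} \leq (C_{q}r)^{q}, \qquad e_{k} \leq \left( \frac{C_{q}r}{k^{1/q}} \right)^{k} e_{0} \quad (k \geq 1).
\end{align*}
\item[(iii)] If $\Vert z \Vert_{V} \leq C_{\theta} \Vert z \Vert_{Z}^{1-\theta} |z|^{\theta}$ for all $z \in Z$, where $\theta \in (0,1]$, then
\begin{align*}
e_{k+1} \leq 2C_{\theta}M^{2}r^{1-\theta} e_{k}^{1+\theta}, \qquad \Vert v_{k}-\bar{v} \Vert_{V} \leq C_{\theta}(2r)^{1-\theta}e_{k}^{\theta}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
(i) By~\eqref{eq:ball} and $e_{k} \to 0$, property~(K) applies to $z_{k} = v_{k}-v_{0}$ and $z = \bar{v}-v_{0}$. Hence $v_{k} \to \bar{v}$ in $V$, and~\eqref{eq:ratio} gives $e_{k+1}/e_{k} \to 0$.

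(ii) Put $n_{k} \coloneqq \Vert v_{k}-v_{0} \Vert_{Z} \leq r$. The $q$th power of the left-hand side of~\eqref{eq:mid} is at least $n_{k}^{q} - q4^{-k}r^{q}$. Thus~\eqref{eq:uc} yields
\begin{align*}
\gamma \Vert v_{k+1}-v_{k} \Vert_{Z}^{q} \leq \tfrac{1}{2}(n_{k+1}^{q} - n_{k}^{q}) + q4^{-k}r^{q}.
\end{align*}
Summation gives $\gamma \sum_{k} \Vert v_{k+1}-v_{k} \Vert_{Z}^{q} \leq 2qr^{q}$, and the first inequality follows from~\eqref{eq:ratio}. The second is obtained by applying the arithmetic--geometric mean inequality to the first $k$ terms of the series.

(iii) We have $\Vert v_{k+1}-v_{k} \Vert_{Z} \leq 2r$, $|v_{k+1}-v_{k}| \leq 2e_{k}$, and $\Vert v_{k}-\bar{v} \Vert_{Z} \leq 2r$. Insert these bounds into the interpolation inequality and use~\eqref{eq:ratio}.
\end{proof}

By (F1), item~(ii) is available whenever $V$ is superreflexive, with no regularity of $\bar{v}$ beyond $\bar{v} \in V$. Under the hypotheses of~\cite{Ya25}, Proposition~\ref{prop:hilbert} allows us to take $Z = V = W$, and item~(iii) gives quadratic convergence. In item~(iii), it is enough that $\bar{v}-v_{0}$ is small in $V$ and bounded in $Z$, because one may work with the norm $\max\{ \Vert \cdot \Vert_{V}, \varepsilon \Vert \cdot \Vert_{Z} \}$ for a small $\varepsilon > 0$.

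\section{Optimality of the rates} \label{sec:lower}
The lower bounds already hold for unconstrained convex problems. Let $X$ be densely embedded in $H$ with $|\cdot| \leq \Vert \cdot \Vert_{X}$. We denote by ${\cal F}(X,H)$ the set of $f \in C^{2}(X)$ that have a minimizer $\bar{x} \in X \setminus \{0\}$ and whose first two derivatives extend to $H$ and satisfy
\begin{align} \label{eq:class}
|f''(x) - I| \leq \tfrac{1}{2}, \qquad |f''(x) - f''(x')| \leq \Vert x-x' \Vert_{X} \qquad (x, x' \in X).
\end{align}
With $Y = \{0\}$, these problems satisfy (A1)--(A3) with absolute constants. Hence $M_{0}$ is an absolute constant for them.

A \emph{method} is any deterministic rule that starts from $x_{0} = 0$ and selects $x_{k+1} \in X$ from the values of $f$, $f'$, and $f''$ at $x_{0}, \ldots, x_{k}$. It may depend on the spaces and perform arbitrary computations. Algorithm~\ref{alg}, with fixed rules for its choices, is a method. We define the optimal worst-case errors
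\begin{align*}
{\cal E}_{k}(X,H,r) \coloneqq \inf_{\rm methods} ~ \sup \left\{ \frac{|x_{k}-\bar{x}|}{|x_{0}-\bar{x}|}; \, f \in {\cal F}(X,H), \, \Vert \bar{x} \Vert_{X} \leq r \right\}, \qquad {\cal E}_{k}(X,r) \coloneqq \sup_{H} {\cal E}_{k}(X,H,r).
\end{align*}

Fix a smooth $2$-periodic function $\psi$ that vanishes near $[-\frac{1}{4},\frac{1}{4}]$ and equals $1$ near $1$. Put $\Theta(\alpha,\beta) \coloneqq \psi(\alpha)\sin\beta$, let $B \geq 1$ bound $\Theta$ and its partial derivatives up to order three, and set $c_{0} \coloneqq 1/(18B)$. We will hide the minimizer along a path in the following structure.

\begin{definition} \label{def:system}
Let $n \in \mathbb{N} \cup \{\infty\}$, and let $a_{j} > 0$ and $\delta_{j} \in (0,1]$ satisfy $a_{j+1} = c_{0}\delta_{j}a_{j}$ and $\delta_{j+1} \geq c_{0}\delta_{j}^{2}$. A \emph{branching system} of height $n$ consists of disjoint finite sets $I_{j}$, indexed by the integers $1 \leq j \leq n$, and vectors $u_{t} \in X$, $t \in \bigcup_{j} I_{j}$, such that:
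\begin{itemize}
\item[(a)] the $u_{t}$ are pairwise orthogonal in $H$; for $t \in I_{j}$, we have $|u_{t}| = a_{j}$, and $\phi_{t} \coloneqq a_{j}^{-2}(u_{t},\cdot)$ satisfies $\Vert \phi_{t} \Vert_{X^{\ast}} \leq 1/\delta_{j}$;
\item[(b)] $I_{1}$ has more than $8$ elements, and each element of $I_{j-1}$ is assigned more than $8^{j}$ \emph{successors} in $I_{j}$;
\item[(c)] for every \emph{path}, that is, every sequence $t_{j} \in I_{j}$ in which $t_{j}$ is a successor of $t_{j-1}$, the \emph{path sum} $\sum_{j} u_{t_{j}} \in H$ belongs to $X$.
\end{itemize}
\end{definition}

\begin{lemma} \label{lem:hard}
Given a branching system of height $n$ and a method, there is $f \in {\cal F}(X,H)$ whose minimizer $\bar{x}$ is a path sum and satisfies $|\bar{x}| \leq 2a_{1}$ and $|x_{k}-\bar{x}| \geq a_{k+1}/2$ for $0 \leq k < n$.
\end{lemma}

\begin{proof}
Consider a path $\{t_{j}\}$ and elements $t_{j}' \in I_{j} \setminus \{t_{j}\}$. Put $p_{j} \coloneqq \phi_{t_{j}} - \phi_{t_{j}'}$ and $\varepsilon_{j} \coloneqq c_{0}\delta_{j} = a_{j+1}/a_{j}$, and define
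\begin{align} \label{eq:hard}
f(x) \coloneqq \frac{1}{2}|x|^{2} - (u_{t_{1}},x) - \sum_{1 \leq j < n} f_{j}(x), \qquad f_{j}(x) \coloneqq \varepsilon_{j}a_{j}^{2} \, \Theta \big( p_{j}(x), \, \varepsilon_{j}(\phi_{t_{j+1}}(x)-1) \big).
\end{align}
We first show that $f \in {\cal F}(X,H)$. Let $\pi_{j}(h) \coloneqq |p_{j}(h)| + \varepsilon_{j}|\phi_{t_{j+1}}(h)|$. Bessel's inequality and Definition~\ref{def:system} give
\begin{align*}
\sum_{j} a_{j}^{2}\pi_{j}(h)^{2} \leq 6|h|^{2}, \qquad \varepsilon_{j}\pi_{j}(h) \leq \left( \frac{2\varepsilon_{j}}{\delta_{j}} + \frac{\varepsilon_{j}^{2}}{\delta_{j+1}} \right) \Vert h \Vert_{X} \leq 3c_{0} \Vert h \Vert_{X}.
\end{align*}
For $i \leq 3$, we have $|f_{j}^{(i)}(x)[h_{1},\ldots,h_{i}]| \leq B\varepsilon_{j}a_{j}^{2}\pi_{j}(h_{1}) \cdots \pi_{j}(h_{i})$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{j} |f_{j}''(x)[h_{1},h_{2}]| \leq \tfrac{1}{3}|h_{1}||h_{2}|, \qquad \sum_{j} |f_{j}'''(x)[h_{1},h_{2},h_{3}]| \leq \Vert h_{1} \Vert_{X} |h_{2}||h_{3}|.
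\end{align*}
This proves~\eqref{eq:class} for finite $n$. For $n = \infty$, the series and its first two derivatives in fixed directions converge uniformly in $x$. The bounds~\eqref{eq:class} therefore pass to the limit, and the second of them shows that $f$ is of class $C^{2}$.

At $\bar{x} \coloneqq \sum_{j} u_{t_{j}}$, we have $p_{j}(\bar{x}) = \phi_{t_{j}}(\bar{x}) = 1$ for all $j$. Hence $f_{j}'(\bar{x}) = a_{j+1}^{2}\phi_{t_{j+1}} = (u_{t_{j+1}},\cdot)$ and $f'(\bar{x}) = 0$. By convexity, $\bar{x}$ is the minimizer, and $|\bar{x}| \leq \sum_{j} a_{j} \leq 2a_{1}$.

We now choose $t_{j}$ and $t_{j}'$ recursively. Suppose that $x_{0}, \ldots, x_{j-1}$ and the indices of the levels below $j$ are known. Divide $\mathbb{R}/2\mathbb{Z}$ into eight intervals of length $\frac{1}{4}$. Among the successors of $t_{j-1}$, or in $I_{1}$ if $j = 1$, the pigeonhole principle provides $t_{j} \neq t_{j}'$ such that $\phi_{t_{j}}(x_{k})$ and $\phi_{t_{j}'}(x_{k})$ lie in the same interval for every $k < j$. Thus
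\begin{align} \label{eq:closed}
\dist(p_{j}(x_{k}), 2\mathbb{Z}) \leq \tfrac{1}{4} \qquad (k < j).
\end{align}
Let $x_{j}$ be the point selected by the method when its query at $x_{j-1}$ is answered using~\eqref{eq:hard} with only the summands $f_{1}, \ldots, f_{j-1}$, which are already determined. By~\eqref{eq:closed}, each $f_{i}$ with $i \geq j$ will vanish near $x_{j-1}$. All answers are therefore correct for the final function $f$. Lastly, \eqref{eq:closed} gives $\frac{3}{4} \leq |p_{k+1}(x_{k}-\bar{x})| \leq \sqrt{2}\,a_{k+1}^{-1}|x_{k}-\bar{x}|$.
\end{proof}

The next theorem applies to every Banach space that can be embedded in a Hilbert space, and in particular to every separable one.

\begin{theorem} \label{thm:char}
Let $X \neq \{0\}$ be a Banach space that can be embedded in a Hilbert space. In each of the following statements, the inequalities hold for all $k \in \mathbb{N}$ and all sufficiently small $r > 0$, where the threshold for $r$ and the constants $c_{1}, c_{2} > 0$ depend only on the spaces.
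\begin{itemize}
\item[(i)] If $X$ is not superreflexive, then $c_{1}r \leq {\cal E}_{k}(X,r)^{1/k} \leq c_{2}r$.
\item[(ii)] If $X$ has an equivalent $q$-uniformly convex norm, then ${\cal E}_{k}(X,r)^{1/k} \leq c_{2}rk^{-1/q}$. If $X$ contains a $2$-isomorphic copy of $\ell_{q}^{N}$ for every $N$, then ${\cal E}_{k}(X,r)^{1/k} \geq c_{1}rk^{-1/q}$.
\item[(iii)] Let $\Omega \subset \mathbb{R}^{D}$ be a bounded Lipschitz domain, let $s > s_{0} \geq 0$ be integers, and let $2 \leq p < \infty$. For the fixed pair $X = W^{s,p}(\Omega)$, $H = H^{s_{0}}(\Omega)$, we have $c_{1}rk^{-1/p} \leq {\cal E}_{k}(X,H,r)^{1/k} \leq c_{2}rk^{-1/p}$.
\end{itemize}
In particular, $X$ is superreflexive if and only if ${\cal E}_{k}(X,r)^{1/k} \to 0$ as $k \to \infty$ for some $r > 0$. All the upper bounds are attained by Algorithm~\ref{alg}.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:basic} and~\ref{thm:main}(ii) with $M = M_{0}$, whose constants do not depend on $H$ or $f$. The characterization follows from (i), (ii), (F1), and the monotonicity of ${\cal E}_{k}$ in $r$.

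For the lower bounds, let $r \leq 1$ and $n \coloneqq k+1$. We construct branching systems of height $n$ with a constant $\delta_{j} = \delta$ whose path sums lie in $rB_{X}$. Lemma~\ref{lem:hard} then gives
\begin{align} \label{eq:lb}
{\cal E}_{k}(X,H,r) \geq \frac{a_{k+1}}{4a_{1}} \geq \left( \frac{c_{0}\delta}{4} \right)^{k}.
\end{align}
In (i) and (ii), we are free to choose $H$, and it suffices to find a biorthogonal system $(u_{t},\phi_{t})$ in $X \times X^{\ast}$ with $\Vert \phi_{t} \Vert_{X^{\ast}} \leq 1/\delta$, property~(b), and path sums in $rB_{X}$. Indeed, let $|\cdot|_{0}$ be a continuous inner product norm on $X$, and let $H$ be the completion of $X$ with respect to
\begin{align*}
|x|^{2} \coloneqq \sum_{j=1}^{n} a_{j}^{2} \sum_{t \in I_{j}} \phi_{t}(x)^{2} + a_{1}^{2} \, \Big| x - \sum_{t} \phi_{t}(x)u_{t} \Big|_{0}^{2}, \qquad a_{j} \coloneqq a_{1}(c_{0}\delta)^{j-1}.
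\end{align*}
Then property~(a) holds, and $|\cdot| \leq \Vert \cdot \Vert_{X}$ if $a_{1}$ is small.

(i) Apply (F2) with $N \coloneqq \prod_{j=1}^{n}(8^{j}+2)$, and put $g_{N+1} \coloneqq 0$. Starting from $\{1,\ldots,N\}$, form the intervals of generation $j$ by dividing each interval of generation $j-1$ into $8^{j}+2$ equal pieces. Let $I_{j}$ consist of the intervals of generation $j$ that are not the leftmost piece of their parent. The successors of $t \in I_{j-1}$ are the $8^{j}+1$ members of $I_{j}$ contained in $t$. Writing $t^{-}$ for the parent of $t$, we set
\begin{align*}
u_{t} \coloneqq \frac{r}{2}(z_{\min t} - z_{\min t^{-}}), \qquad \phi_{t} \coloneqq \frac{2}{r}(g_{\min t} - g_{1+\max t}).
\end{align*}
Then $\Vert \phi_{t} \Vert_{X^{\ast}} \leq 8/r$, and $\phi_{t}(z_{l})$ equals $2/r$ if $l \in t$ and $0$ otherwise. To check biorthogonality, let $t \in I_{j}$ and $t' \in I_{i}$. If $i < j$, then $t^{-}$ is either contained in $t'$ or disjoint from it, so $\phi_{t'}(u_{t}) = 0$. Now let $i \geq j$. In all later generations, the left endpoint of an interval lies in a leftmost piece. Hence $\min t^{-} \notin t'$, and $\min t \in t'$ exactly when $t' = t$. This proves biorthogonality. The path sums telescope to $\frac{r}{2}(z_{\min t_{n}} - z_{1}) \in rB_{X}$, so~\eqref{eq:lb} holds with $\delta = r/8$.

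In the remaining cases, $I_{j}$ is a set of $8^{j}+1$ elements, all of which are successors of every element of $I_{j-1}$.

(ii) Choose $w_{t} \in X$ such that $\Vert \alpha \Vert_{q} \leq \Vert \sum_{t} \alpha_{t}w_{t} \Vert_{X} \leq 2\Vert \alpha \Vert_{q}$ for all coefficient vectors $\alpha$. Put $\delta \coloneqq r/(2n^{1/q})$ and $u_{t} \coloneqq \delta w_{t}$. The path sums lie in $rB_{X}$, and the Hahn--Banach theorem provides biorthogonal functionals of norm at most $1/\delta$.

(iii) Fix a nonzero smooth function $w$ with compact support in the unit ball that is $L^{2}$-orthogonal to all polynomials of degree less than $s$. For a ball $U \subset \Omega$ with center $\xi$ and radius $h \leq 1$, let $u$ be a nonzero multiple of $w((\cdot-\xi)/h)$. By scaling, $|u|$ is comparable to $h^{\omega} \Vert u \Vert_{X}$, where $\omega \coloneqq s - s_{0} + D/2 - D/p > 0$. Integration by parts shows that $u$ is also $H$-orthogonal to those polynomials. The Bramble--Hilbert lemma on $U$ and H\"older's inequality thus give $|(u,x)| \leq Ch^{\omega}|u| \Vert x \Vert_{X}$. Consequently, the functional $|u|^{-2}(u,\cdot)$ has norm at most $C_{2}/\Vert u \Vert_{X}$ in $X^{\ast}$, with $C_{2} \geq 1$ independent of $h$ and $\xi$.

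Put $\delta \coloneqq r/(C_{2}n^{1/p})$, and take all $u_{t}$ of this form with $\Vert u_{t} \Vert_{X} = C_{2}\delta$. Under this normalization, $|u_{t}|$ is a positive continuous function of the radius that tends to zero with it. For small $a_{1}$, we can therefore choose pairwise disjoint balls so that $|u_{t}| = a_{j}$ for $t \in I_{j}$. The path sums have norm $C_{2}\delta n^{1/p} = r$, and~\eqref{eq:lb} applies.
\end{proof}

Solving ${\cal E}_{k} \leq \varepsilon$ for $k$ in item~(iii) gives the iteration count stated in Section~\ref{sec:intro}. By Dvoretzky's theorem, the lower bound in item~(ii) holds with $q = 2$ whenever $X$ is infinite-dimensional. The hard problems above depend on $k$, so item~(i) does not contradict Theorem~\ref{thm:main}(i). In the final theorem, a single problem serves for all $k$. It shows that the hypotheses on $V$ in Lemma~\ref{lem:kadec} cannot simply be dropped, and that the order in Theorem~\ref{thm:main}(iii) is the best possible.

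\begin{theorem} \label{thm:order}
Let $X = \ell_{\infty}$, $\theta \in [0,1)$, and $r \in (0,1]$. There are spaces $Z \subset X \subset H$ with $|x| \leq \Vert x \Vert_{X} \leq \Vert x \Vert_{Z}$ and $\Vert x \Vert_{X} \leq \Vert x \Vert_{Z}^{1-\theta}|x|^{\theta}$, where $Z = X$ if $\theta = 0$, and a constant $C$ with the following property. For every method, there is $f \in {\cal F}(X,H)$ with $\Vert \bar{x} \Vert_{Z} = r$ such that, for all $k \geq 0$,
\begin{align*}
|x_{k}-\bar{x}| \geq \tfrac{1}{4}(c_{0}r)^{k}|x_{0}-\bar{x}| \quad \mbox{if } \theta = 0, \qquad |x_{k}-\bar{x}| \geq \exp(-C(1+\theta)^{k}) \quad \mbox{if } \theta > 0.
\end{align*}
\end{theorem}

\begin{proof}
Divide the coordinates into sets $I_{j}$, $j \in \mathbb{N}$, of $8^{j}+1$ elements, and let all elements of $I_{j}$ be successors of every element of $I_{j-1}$. Define $b_{j+1} \coloneqq c_{0}rb_{j}^{1+\theta}$, with $b_{1} \in (0,1)$ so small that $\sum_{j}(8^{j}+1)b_{j}^{2-2\theta} \leq 1$. This is possible because $8c_{0}^{2} < 1$ and, for $\theta > 0$, the decay is doubly exponential. Let $H$ and $Z$ be the weighted sequence spaces with the norms
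\begin{align*}
|x|^{2} \coloneqq \sum_{j} b_{j}^{2-2\theta} \sum_{t \in I_{j}} x(t)^{2}, \qquad \Vert x \Vert_{Z} \coloneqq \sup_{j} \max_{t \in I_{j}} b_{j}^{-\theta}|x(t)|.
\end{align*}
The norms are ordered as claimed, and the interpolation inequality follows from $|x(t)| = (b_{j}^{-\theta}|x(t)|)^{1-\theta}(b_{j}^{1-\theta}|x(t)|)^{\theta}$. Put $a_{j} \coloneqq rb_{j}$ and $\delta_{j} \coloneqq rb_{j}^{\theta}$, and for $t \in I_{j}$ let $u_{t}$ be $\delta_{j}$ times the $t$th unit vector. Then $a_{j+1} = c_{0}\delta_{j}a_{j}$ and $\delta_{j+1} = \delta_{j}(c_{0}\delta_{j})^{\theta} \geq c_{0}\delta_{j}^{2}$. We obtain a branching system of infinite height whose path sums have $Z$-norm $r$. Lemma~\ref{lem:hard} and the recursion for $b_{j}$ give the assertion.
\end{proof}

\section{Applications} \label{sec:appl}
In both examples, $\Lambda = Y = H$, the mapping $G$ is the embedding, and $K$ is any nonempty closed convex subset of $H$. Then (A1) holds automatically, $L_{xx} = f''$, and the KKT conditions read $\bar{\lambda} = -f'(\bar{x}) \in {\cal N}_{K}(\bar{x})$. The initial point is chosen as in Theorem~\ref{thm:basic}. We assume neither strict complementarity nor any regularity of the contact set.

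\paragraph{Quasilinear obstacle problems.}
Let $\Omega \subset \mathbb{R}^{D}$ be a smooth bounded domain, let $H = H_{0}^{1}(\Omega)$ and $X = C^{1}(\overline{\Omega}) \cap H$, and let $f(x) = \int_{\Omega} J(\xi, x, \nabla x) \, d\xi$, where $J$ is of class $C^{3}$ on $\overline{\Omega} \times \mathbb{R} \times \mathbb{R}^{D}$ and need not be convex. The set $K$ may describe obstacles or pointwise bounds on the gradient. Condition (A3) holds because the second derivatives of $J$ are Lipschitz continuous on bounded sets. For the area integrand $\sqrt{1+|\nabla x|^{2}}$, condition (A2) is automatic as well. The space $V$ is separable, and its norm is lower semicontinuous with respect to $|\cdot|$, as one sees by passing to subsequences that converge almost everywhere. With the norm of Lemma~\ref{lem:kadec}, Algorithm~\ref{alg} therefore converges in $C^{1}$, and superlinearly in $W$, near every KKT point of class $C^{1}$ that satisfies (A2). If $\bar{x} \in C^{1,\beta}(\overline{\Omega})$ with $0 < \beta \leq 1$, we may take $Z = (X \cap C^{1,\beta}) \times Y$. The Gagliardo--Nirenberg inequality and Theorem~\ref{thm:main}(iii) then give the order $1 + 2\beta/(2\beta+D)$.

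\paragraph{Shape optimization with inclusion constraints.}
Let $X = C^{1,\alpha}(\mathbb{T}^{D})$ with $0 < \alpha < 1$, and let $H = H^{1/2}(\mathbb{T}^{D})$ with the inner product defined by $(1-\Delta)^{1/2}$. For positive $x \in X$, let $u_{x}$ solve $-\Delta u = 1$ in $\Omega_{x} \coloneqq \{ (\xi,t); \, 0 < t < x(\xi) \}$ with zero boundary values. For a smooth function $J$, consider
\begin{align*}
f(x) = -\frac{1}{2} \int_{\Omega_{x}} u_{x} + \int_{\mathbb{T}^{D}} J(\xi, x(\xi)) \, d\xi.
\end{align*}
Requiring $\Omega_{x}$ to lie between two given subgraphs defines a closed convex set $K$.

We verify (A3). The substitution $(\xi,t) \mapsto (\xi, tx(\xi))$ turns the state equation into an equation in divergence form on a fixed strip, whose $C^{0,\alpha}$ coefficients depend smoothly on $x \in X$. By Schauder theory, the transformed state depends smoothly on $x$ in $C^{1,\alpha}$. By Hadamard's formula, the gradient of $f$ in $H$ is
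\begin{align*}
f'(x) = (1-\Delta)^{-1/2} \left[ \partial_{2}J(\cdot, x(\cdot)) - \tfrac{1}{2}|\nabla u_{x}(\cdot, x(\cdot))|^{2} \right].
\end{align*}
Since $(1-\Delta)^{-1/2}$ is bounded from $C^{0,\alpha}$ to $C^{1,\alpha}$, this gradient is a smooth mapping with values in $X$. Thus, locally, $f''(x) - f''(x')$ is an operator on $X$ of norm $O(\Vert x-x' \Vert_{X})$, and it is symmetric with respect to the inner product of $H$. By the theorem of Krein and Lax~\cite{La54}, a bounded operator on $X$ that is symmetric with respect to a continuous inner product extends to the completion without increase of its norm. This proves (A3).

Now let $\bar{x} \in C^{1,\beta}$, $\alpha < \beta < 1$, be a KKT point at which the SOSC holds in $H^{1/2}$, the natural norm for such energies~\cite{DaLa19}. Take $Z = C^{1,\beta} \times Y$. Since $H^{1/2}$ is embedded in the Besov space $B_{\infty,\infty}^{(1-D)/2}$, interpolation shows that Theorem~\ref{thm:main}(iii) applies. The order of convergence is $1 + 2(\beta-\alpha)/(2\beta+D+1)$.

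\section{Conclusions}
Superlinear convergence of an SQP-type method under the two-norm discrepancy does not require stability of the subproblems in the strong norm. With a smoothing step, it follows from the SRCQ and the SOSC in the weak norm and the Lipschitz condition (A3), in all reflexive spaces and the usual separable function spaces. The attainable speed is governed by the geometry of the strong space and the regularity of the solution. A uniform superlinear rate exists exactly in the superreflexive spaces, and the proposed method attains the optimal rate in $W^{s,p}$ for $2 \leq p < \infty$.

Two questions are not settled here. The bounds in Theorem~\ref{thm:char}(ii) need not match for a general superreflexive space, and we have not considered lower bounds for randomized methods.

\end{document}
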